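# A Short Soundness Proof for Hierarchical Termination Analysis of Generalized Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that the hierarchical sieve of Srivastava (2023) is sound: if it reports that a finite-memory policy terminates, then every execution of that policy is finite. The setting is that of the original theorem. Variables range over the natural numbers, actions change them by fixed integers, and the policy may have any finite control structure. We show that every closed walk of a policy can be partitioned into paths that the algorithm examines. A single inequality then justifies both the acceptance test and the removal of edges. The proof is self-contained and uses no induction over the hierarchy.

## 1. Introduction

Loops allow one generalized plan to solve infinitely many planning problems, but they also allow it to run forever. Termination is undecidable for plans that modify and test counters, so such plans are checked with sufficient conditions. The hierarchical sieve of Srivastava (2023) is a test of this kind. It decomposes a policy with a directed elimination forest, lists finitely many paths at each node of the forest, and compares their net effects. It then accepts the policy, gives up, or removes some edges and starts again.

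The main theorem of that work states that the test is sound for non-negative integer variables with fixed increments and decrements. Its proof, the only one we know of, passes through three lemmas, two auxiliary theorems and a corollary. These involve four inductions on the height of the forest, a notion of increasing and decreasing infinite sequences, and case distinctions on how an execution moves through nested components.

This paper proves the same theorem, for the same algorithm, from two short lemmas. The main observation is that the net effect of a walk does not depend on the order of its edges. We can therefore cut a closed walk into simple cycles before consulting the forest, and each simple cycle involves only one node of the forest and its children. As a result, every closed walk is a sum of listed paths. It follows that an edge executed infinitely often lies on a listed path along which the algorithm sees no progress. That path prevents both the acceptance of the policy and the removal of the edge.

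Sec. 2 discusses earlier work and the ideas we take from it. Sec. 3 fixes the setting and Sec. 4 states the algorithm. Sec. 5 contains the proof, and Sec. 6 concludes.

## 2. Related Work

### 2.1 Termination Tests for Generalized Planning

Srivastava et al. (2011) introduced the Sieve algorithm for qualitative numeric planning, where actions change variables by unspecified amounts. Sieve removes an edge that decreases a variable when no edge of the same strongly connected component increases that variable. Bonet and Geffner (2020, Sec. 5) prove its soundness by showing that the recurring part of a non-terminating trajectory survives every removal. Our proof of Theorem 1 follows the same outline.

Srivastava (2023) moved from individual edges to net changes along paths, which lets the test use the sizes of increments and decrements. The paths come from directed elimination trees, which go back to McNaughton (1969) and are used in the form given by Gruber (2012). The algorithm, its path sets and the soundness theorem are all due to Srivastava, and our contribution is the proof. Dong et al. (2025) discuss this algorithm and propose a different test for unit changes, which runs Sieve and then examines the remaining simple loops.

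### 2.2 Vector Addition Systems

A policy whose only conditions are non-negativity conditions is a vector addition system with states. By Dickson's lemma, such a system can run forever only if it has a closed walk with non-negative effect on every variable. The method of Kosaraju and Sullivan (1988) detects such walks in polynomial time, as explained by Zuleger (2017). Zuleger (2017) and Brázdil et al. (2018) certify termination by discarding edges with the help of quasi-ranking functions, which are built from non-negative combinations of variables that no cycle increases.

The sum of variables in our Lemma 2 is a combination of this kind, and choosing its least value is the one-dimensional case of the argument from Dickson's lemma. Cutting closed walks into simple cycles is also standard. The step specific to the hierarchical sieve is Lemma 1, which connects these ideas to its path sets. None of the results cited in this section is assumed in our proofs.

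## 3. Problem Formulation

We work with the deterministic semantics of Srivastava (2023). Let $\mathcal V$ be a finite set of variables. A *state* is a map $s:\mathcal V\to\mathbb N$. There are finitely many actions. Each has a precondition and adds a fixed integer, possibly negative or zero, to each variable.

**Definition 1.** A *finite-memory policy* (FMP) $\Phi$ is a finite directed graph of control states, one of them initial, in which each edge carries an execution condition and an action. Self-loops and parallel edges are allowed. A transition offering a set of actions is represented by one edge per action.

An *execution* begins at the initial control state, in any state. Each step follows an outgoing edge whose condition and action precondition hold, and applies its action. Several edges may be available at once. The default conditions keep all variables non-negative, and we assume nothing about the other conditions.

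Let $\Delta_x(e)$ be the integer that edge $e$ adds to $x$. We say that $e$ *changes* $x$ if $\Delta_x(e)\ne0$ and *decreases* $x$ if $\Delta_x(e)<0$. The *net change* along a finite sequence of edges $\pi=e_1\cdots e_k$ is
$$\Delta_x(\pi)=\Delta_x(e_1)+\dots+\Delta_x(e_k).$$

A *closed walk* is a non-empty walk that ends where it starts. It is a *simple cycle* if it has no other repetition of vertices. A strongly connected component (SCC) includes all edges between its vertices, and it is *non-trivial* if it has at least one edge.

## 4. Determining Termination with the Hierarchical Sieve

This section restates the constructions of Srivastava (2023, Sec. 4.2). Let $H$ be the graph of an FMP, or a subgraph of it.

### 4.1 Structures for Hierarchical Decomposition

**Definition 2.** A *directed elimination forest* (DEF) of $H$ has one root $\langle G,v\rangle$ for each non-trivial SCC $G$ of $H$, where $v$ is any vertex of $G$. The subtrees below $\langle G,v\rangle$ form a DEF of $G-v$.

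The *quotient graph* of a node $\langle G,v\rangle$ is obtained from $G$ by contracting each child component to one vertex. Edges inside a child disappear. All other edges keep their identities and effects.

**Definition 3.** A node $\langle G,v\rangle$ has two kinds of paths.

- A *cycle path* is a closed walk from $v$ to $v$ in its quotient graph with no intermediate visit to $v$.
- A *through-path* is a non-empty path in $G$, without repeated vertices, from the head of an edge entering $G$ to the tail of an edge leaving $G$.

We write $\Pi$ for the set of all cycle paths and through-paths of all nodes of the DEF.

**Example 1.** Consider a policy with one variable $x$ and the following edges.

| Edge | $a$ | $b$ | $c$ | $d$ | $g$ |
|---|---|---|---|---|---|
| Endpoints | $q_0\to q_1$ | $q_1\to q_2$ | $q_2\to q_3$ | $q_3\to q_1$ | $q_3\to q_0$ |
| $\Delta_x$ | $-1$ | $+1$ | $-2$ | $0$ | $0$ |

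Eliminating $q_0$ leaves the child component $\{q_1,q_2,q_3\}$, from which we eliminate $q_1$. The root has the cycle path $ag$. The child has the through-path $bc$ and the cycle path $bcd$. The edges of the closed walk $abcdbcg$ can be regrouped as $ag$, $bc$ and $bcd$. Lemma 1 shows that such a regrouping always exists.

### 4.2 The Hierarchical Sieve Algorithm

From $\Pi$ the algorithm computes
$$
\begin{aligned}
IV&=\{x:\Delta_x(\pi)>0\text{ for some }\pi\in\Pi\},\\
ZV&=\{x:\Delta_x(\pi)=0\text{ for some }\pi\in\Pi\text{ with an edge that changes }x\},\\
DV&=\{D(\pi):\pi\in\Pi\},\quad\text{where }D(\pi)=\{x\notin IV:\Delta_x(\pi)<0\}.
\end{aligned}
$$
These formulas unroll the procedures `BuildIncVars` and `BuildDecVars` of the original algorithm, which take unions over all nodes and subtract the same set $IV$ at each node.

> **Algorithm 1 (hierarchical sieve).** Start with $H$ equal to the graph of $\Phi$, and repeat the following round.
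>
> 1. Choose any DEF of $H$ and compute $IV$, $ZV$ and $DV$.
> 2. If $\emptyset\notin DV$, return "terminating".
> 3. Remove from $H$ every edge that decreases a variable in $\left(\bigcup DV\right)\setminus ZV$.
> 4. If no edge was removed, return "unknown".

Before any round, $H$ may also be split into its non-trivial SCCs, which are then processed independently. In that case the answer is "terminating" only if it is "terminating" for every component.

## 5. Results

We prove soundness in Sec. 5.1 and record what else the same argument covers in Sec. 5.2.

### 5.1 Proof of Soundness

The first lemma concerns graphs only. It is the only place where the forest is used.

**Lemma 1.** *Let $\Pi$ be obtained from any DEF of $H$. The edges of every closed walk $W$ in $H$, counted with multiplicity, can be partitioned into paths $\pi_1,\dots,\pi_m\in\Pi$, not necessarily distinct.*

*Proof.* A closed walk that is not a simple cycle can be cut at a repeated vertex into two shorter closed walks. We may therefore assume that $W$ is a simple cycle.

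Since $W$ lies in a non-trivial SCC of $H$, there is a deepest node $\langle G,v\rangle$ such that $G$ contains $W$. Then $W$ visits $v$, for otherwise it would lie in a non-trivial SCC of $G-v$, which is a child.

Read $W$ from $v$ to $v$, and note that $v$ belongs to no child. Each maximal non-empty run of consecutive edges inside a child is a through-path of that child: it repeats no vertex, and $W$ enters the child just before it and leaves just after it. Contracting the children erases exactly these runs. The remaining edges form a cycle path of $\langle G,v\rangle$. ∎

Call an edge *recurrent* in an infinite execution if it is taken infinitely often. The second lemma shows how recurrent edges appear to the algorithm.

**Lemma 2.** *Suppose that $H$ contains all recurrent edges of an infinite execution, and let $\Pi$ be obtained from any DEF of $H$. Then every recurrent edge $e$ lies on a path $\pi\in\Pi$ with $\Delta_x(\pi)=0$ for all $x\notin IV$.*

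*Proof.* Discard a finite prefix of the execution so that only recurrent edges are taken. For a state $s$, let
$$f(s)=\sum_{x\notin IV}s(x)\in\mathbb N.$$
Among the steps that take $e$, choose one whose starting state $s$ has the least value of $f$. Let $s'$ be the starting state of the next step that takes $e$. The edges executed in passing from $s$ to $s'$ form a closed walk $W$ in $H$ that begins with $e$. Partition $W$ into $\pi_1,\dots,\pi_m$ by Lemma 1. Then
$$0\;\le\;f(s')-f(s)\;=\;\sum_{i=1}^m\,\sum_{x\notin IV}\Delta_x(\pi_i).\tag{1}$$
By the definition of $IV$, no term of the double sum is positive. Hence every term is zero, and any $\pi_i$ containing $e$ has the required property. ∎

**Theorem 1** (Srivastava, 2023). *Let $\Phi$ be an FMP over $\mathbb N$-valued variables under deterministic semantics. If the hierarchical sieve returns "terminating" on $\Phi$, for any choice of DEFs, then every execution of $\Phi$ is finite.*

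*Proof.* Suppose that $\Phi$ has an infinite execution, and let $R\ne\emptyset$ be its set of recurrent edges. After a finite prefix, the execution uses only edges of $R$ and passes from each of them to every other. Thus $R$ is strongly connected, and splitting a graph into SCCs keeps $R$ within one component.

Consider a round whose graph contains $R$. Let $e\in R$, and take $\pi$ from Lemma 2.

- We have $D(\pi)=\emptyset$, so step 2 does not return "terminating".
- If $e$ changes a variable $x$, then either $x\in IV$, so that $x\notin\bigcup DV$, or $\Delta_x(\pi)=0$, so that $x\in ZV$. Hence step 3 does not remove $e$.

The input graph contains $R$, so $R$ survives every round, and the graph or component containing it is never accepted. The algorithm therefore does not return "terminating". ∎

### 5.2 Scope of the Argument

**The auxiliary theorems.** Srivastava (2023) proves two further theorems on the way to soundness. The first says that $\emptyset\notin DV$ implies termination, which is the one-round case of Theorem 1. The second, on edges that decrease a variable, is contained in the following consequence of Lemma 2.

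**Corollary 1.** *Let $\Phi$ be as in Theorem 1, and let $\Pi$ be obtained from a DEF of its graph. Suppose that $\Delta_x(\pi)<0$ for every $\pi\in\Pi$ with an edge that changes $x$. Then every execution changes $x$ only finitely often.*

*Proof.* The hypothesis gives $x\notin IV$. By Lemma 2, a recurrent edge that changes $x$ would lie on a path $\pi\in\Pi$ with $\Delta_x(\pi)=0$, contrary to the hypothesis. ∎

**Conventions in the algorithm.** The proof of Theorem 1 is unchanged if $\Pi$ is enlarged before $IV$, $ZV$ and $DV$ are computed. It therefore applies when entering and leaving edges are taken from the original graph rather than the pruned one, and when empty through-paths are admitted. It is also unchanged if $ZV$ is enlarged. This covers the reading of the original pseudocode in which $ZV$ includes variables that some path leaves untouched.

**Other bounds and effects.** The variables may have arbitrary integer lower bounds, since $f$ only needs to be integer-valued and bounded below. For such integer variables it also suffices that $\Delta_x(e)$ is an upper bound on the change that $e$ makes to $x$. The equality in (1) then becomes "$\le$", and Lemma 2 and Theorem 1 follow as before.

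## 6. Conclusions

We proved the soundness of the hierarchical sieve from one structural fact: every closed walk can be partitioned into paths that the algorithm lists. Given this fact, the sum of the variables outside $IV$ accounts for both acceptance and edge removal. Lemma 2 and Theorem 1 use no other property of elimination forests. Any other construction of $\Pi$ that satisfies Lemma 1 thus gives a sound test in the same setting, which may help in designing smaller or more informative path sets.
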